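\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\QA}{\mathcal{QA}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Unf}{\mathit{Unf}}
\newcommand{\Comp}{\mathit{Comp}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\suc}{\mathit{suc}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\step}[1]{\xrightarrow{\,#1\,}}
\newcommand{\sq}{\mathbin{;}}

\title{Rule Replacement by Generalized Unfolding in CHR}
\author{Claude}
\date{Autonomous unpublished manuscript}

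\begin{document}
\maketitle

\begin{abstract}
Unfolding performs at compile time a computation step that would otherwise take place at run time. In Constraint Handling Rules (CHR) one can always add the unfolded versions of a rule to a program, but deleting the original rule may change the answers. Gabbrielli, Meo and Tacchella proved the deletion correct under a \emph{safe} condition, which excludes multi-headed and run-time matches on the body of the rule. For terminating and confluent programs they showed that a \emph{weak} condition suffices.

We prove that, under the theoretical operational semantics, the weak condition suffices for every program once unfolding is generalized. The generalized rules may have additional heads, implications in their guards and tokens on head atoms. Under the safe condition they are just the original unfolded rules. For programs without propagation rules we obtain a necessary and sufficient condition: replacing a rule by all its generalized unfoldings is correct for all goals if and only if it is correct for one critical goal. This is decidable if the program terminates and the constraint theory is decidable. Even for terminating programs over finite trees, correctness becomes undecidable if one uses the original unfolding or admits one propagation rule.
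\end{abstract}

\section{Introduction}

Unfolding has been a basic tool of program transformation since the work of Burstall and Darlington \cite{BD77} and of Tamaki and Sato \cite{TS84}. In a definite logic program it is a replacement: a clause is deleted, and its resolvents on a selected atom take its place.

CHR \cite{Fru98} is a committed-choice language whose guarded, multi-headed rules rewrite a multiset of constraints. Here replacement is delicate. An atom produced by a rule $r$ may be rewritten together with atoms that come from elsewhere, or by a rule whose guard becomes true only later. Neither possibility is visible in the body of $r$.

Gabbrielli, Meo and Tacchella \cite{GMT08} defined a set $\Unf_P(r)$ of unfolded versions of a rule $r$ of a program $P$. They proved that replacing $r$ by $\Unf_P(r)$ preserves qualified answers in two cases.
\begin{itemize}
\item The rule is \emph{safe} \cite[Theorem 5.7]{GMT08}. Roughly, no multi-headed rule can use an atom of its body, every rule that might rewrite such an atom can do so at transformation time, and $\Unf_P(r)$ is a nonempty set of rules which all have the guard of $r$.
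\item The rule is \emph{weakly safe}, meaning that some member of $\Unf_P(r)$ has the guard of $r$, and $P$ is terminating and confluent \cite[Theorem 7.4]{GMT08}.
\end{itemize}
The journal version, with Wiklicky \cite{GMTW15}, has the same two kinds of result, and we know of no stronger replacement theorem for CHR unfolding. Programs that are non-confluent or non-terminating are thus left out as soon as a multi-headed rule can use the body of $r$.

In this paper we unfold $r$ also with rules that match its result only in part. This requires unfolded rules that may have additional heads, implications in their guards, and tokens that refer to head atoms. Working in the theoretical semantics $\omega_t$ \cite{DSGH04}, we prove the following.
\begin{enumerate}
\item In \emph{every} program, every weakly safe rule can be replaced by a finite set of generalized unfoldings without changing the qualified answers (Theorem~\ref{thm:main}). For a safe rule this set is $\Unf_P(r)$, so the safe replacement theorem is a special case (Proposition~\ref{prop:safe}).
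\item For programs without propagation rules, we determine exactly when a rule can be replaced by generalized unfoldings. It suffices to test one goal, made of the head and the guard of the rule (Theorem~\ref{thm:exact}). The test is decidable for terminating programs over a decidable constraint theory.
\item Over finite trees, guards made of equations are not enough for the first result (Proposition~\ref{prop:guards}). The decidability in the second is lost with the original unfolding, and also with one propagation rule (Theorem~\ref{thm:undec}).
\end{enumerate}
The method combines rule composition, as used in graph transformation \cite{EHL10} and in the agglomeration of Petri net transitions \cite{Ber86}, with a permutation argument in the style of stubborn sets \cite{Val91}.

Sections~\ref{sec:prelim} and~\ref{sec:sem} fix syntax and semantics. Section~\ref{sec:unf} introduces generalized unfolding, and Section~\ref{sec:repl} proves the replacement theorem. Section~\ref{sec:conf} treats confluence and termination. The exact condition is in Section~\ref{sec:exact} and the negative results are in Section~\ref{sec:limits}. Section~\ref{sec:concl} discusses related work.

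\section{Preliminaries}\label{sec:prelim}

Built-in constraints are first-order formulas over a theory $CT$ in which equality obeys Clark's equality theory. This generality is permitted in \cite[Section 2]{GMT08}. We write $\models\varphi$ if $CT$ entails the universal closure of $\varphi$, and call $\varphi$ \emph{satisfiable} if $\not\models\neg\varphi$. The formula $\exists_{-V}\varphi$ quantifies all free variables of $\varphi$ outside $V$. Conjunctions are taken up to order and bracketing. User-defined constraints are called \emph{atoms}.

\subsection{CHR syntax}

An \emph{annotated rule} \cite{GMT08} has the form
\begin{equation}\label{eq:rule}
r@\,H_1\setminus H_2\Leftrightarrow D\mid B,C;\ T_0 .
\end{equation}
Here $H_1$ and $H_2$ are the kept and the removed head atoms, $D$ is the guard, $B$ consists of atoms with distinct identifiers, and $C$ is a built-in constraint. If $H_2$ is empty, the rule is a \emph{propagation rule} and is written with $\Rightarrow$. A \emph{token} $v@i_1,\dots,i_k$, with $k\geq1$, records that the propagation rule named $v$ has been applied to the atoms $i_1,\dots,i_k$. Names of propagation rules are not used for other rules. The local token store $T_0$ is a set of tokens on $B$. It is empty in an ordinary CHR rule.

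It is convenient to give identifiers to head atoms too, and to move all arguments into built-in constraints. We assume that each identifier $i$ comes with a user-defined predicate and with its own tuple $x_i$ of distinct variables, one for each argument. Each predicate has infinitely many identifiers. For a set or sequence $I$ of identifiers, $x_I$ collects the $x_i$ with $i\in I$.

\begin{definition}[\textsc{Flat rule}]
A \emph{flat rule} is a tuple $e=(H_e,N_e,R_e,g_e,b_e,T_e)$, where
\begin{itemize}
\item $H_e\neq\emptyset$ and $N_e$ are disjoint finite sets of identifiers, the \emph{heads} and the \emph{new} atoms;
\item $R_e\subseteq H_e\cup N_e$ is the set of \emph{removed} atoms;
\item the guard $g_e$ has its free variables in $x_{H_e}$, and the built-in body $b_e$ has them in $x_{H_e\cup N_e}$;
\item $T_e$ is a finite set of tokens on $H_e\cup N_e$.
\end{itemize}
We put $\Out(e)=(H_e\cup N_e)\setminus R_e$. A \emph{copy} of $e$ is its image under a permutation of identifiers that preserves predicates. A \emph{program} is a finite set of flat rules, taken up to copies. It is \emph{token-free} if $T_e=\emptyset$ for all its rules.
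\end{definition}

To flatten the rule (\ref{eq:rule}), let $H$, $R$ and $N$ be the identifiers of $(H_1,H_2)$, of $H_2$ and of $B$. Let $t$ and $s$ be the tuples of arguments of the head and of $B$. Let $u$ be the variables of the head and $y$ the other variables. Then
\[
g=\forall y\,\exists u\,(x_H=t\wedge D),\qquad
b=\exists u\,\exists y\,(x_H=t\wedge x_N=s\wedge C).
\]
The tokens are those of $T_0$ and, for a propagation rule, also $r@\mathit{id}(H_1)$. The quantifier $\forall y$ is vacuous when the variables of the guard occur in the head. Note that $x_H=t$ determines $u$, by Clark's axioms. An ordinary program without propagation rules is token-free.

An identifier in $N_e\cap R_e$ stands for an atom that is created and consumed within the rule. It only provides local variables, and tokens that mention it have no effect. We omit such atoms and tokens when we write a flat rule in the usual notation or compare it with an annotated one.

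\section{CHR operational semantics}\label{sec:sem}

A \emph{state} $\sigma=\la A,c,\Theta\ra_J$ consists of a finite set $A$ of identifiers, a built-in store $c$, a finite token store $\Theta$, and a finite set $J$ of identifiers already used. The set $J$ contains every identifier that occurs in $A$ or $\Theta$, or has a variable free in $c$.

\begin{definition}[\textsc{Step}]\label{def:step}
A flat rule $e$ is \emph{enabled} in $\la A,c,\Theta\ra_J$ if
\[
H_e\subseteq A,\qquad N_e\cap J=\emptyset,\qquad T_e\cap\Theta=\emptyset,\qquad \models c\to g_e .
\]
In that case
\[
\la A,c,\Theta\ra_J\step{e}\la (A\cup N_e)\setminus R_e,\ c\wedge b_e,\ \Theta\cup T_e\ra_{J\cup N_e}.
\]
A \emph{$P$-derivation} is a sequence of steps by copies of rules of $P$. A state is \emph{failed} if its built-in store is unsatisfiable. It is \emph{$P$-final} if it is not failed and no copy of a rule of $P$ is enabled in it.
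\end{definition}

We allow steps from failed states, as this simplifies the proofs. Such steps lead only to failed states, so they do not affect the answers.

A goal $G$ with atoms $A$, argument tuple $t$ and built-in part $C$ has the initial state $\la A,\,x_A=t\wedge C,\,\emptyset\ra_A$. Let $V$ be its set of free variables. We always assume that $V$ contains no variable of an identifier created by a step. The \emph{answer} of a state $\la A,c,\Theta\ra_J$, for a given enumeration of $A$, consists of the sequence of predicates of $A$ and the formula
\[
\exists_{-(V\cup z)}\,(c\wedge z=x_A),
\]
where $z$ is a tuple of fresh variables that names the arguments. We write $\sigma\equiv_V\sigma'$ if both states are failed, or if for suitable enumerations they have the same predicates and equivalent formulas. Answers are compared up to $\equiv_V$; in particular, atoms are counted with multiplicity.

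\begin{definition}[\textsc{Qualified answers}]
The set $\QA_P(G)$ contains the answers of the $P$-final states reachable in $P$ from the initial state of $G$, and also $\false$ if a failed state is reachable. Two programs are \emph{equivalent} if they have the same qualified answers for every goal.
\end{definition}

For annotated programs this is the semantics of \cite{GMT08} in another notation. An identified atom $p(t)\#i$ becomes the identifier $i$ and the conjunct $x_i=t$. A step is then an \textbf{Apply'} transition followed by the \textbf{Solve'} transitions for its body. Derivations of this shape are called normal in \cite{GMT08}. They compute all qualified answers, and for an ordinary program these are the answers under $\omega_t$ \cite[Propositions 4.7 and 3.6]{GMT08}.

The next lemma is the usual compatibility of state equivalence with steps.

\begin{lemma}\label{lem:bisim}
Let $\sigma\equiv_V\sigma'$ be states that are not failed, and let $\sigma\step e\tau$ with $T_e=\emptyset$. Then $\sigma'\step{e'}\tau'$ for some copy $e'$ of $e$ and some $\tau'\equiv_V\tau$.
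\end{lemma}
\begin{proof}
Let $\psi$ be the common answer formula, and let $A$ be the atoms of $\sigma$. Obtain $e'$ by moving the heads of $e$ along the bijection given by the two enumerations, and by choosing its new identifiers fresh for $\sigma'$. A guard mentions only variables of the heads. Hence both guard tests amount to $\models\psi\to g_e[z/x_A]$. Both resulting answer formulas are obtained from $\psi\wedge b_e[z/x_A]$ by quantifying the variables of the removed atoms and renaming those of the new atoms.
\end{proof}

\section{The generalized unfolding rule}\label{sec:unf}

We first recall \cite[Definition 4.1]{GMT08}. Let $r$ be as in (\ref{eq:rule}), and let $v$ be a renamed-apart rule with head $H'$ and guard $D'$. Let $B'$ be a sequence of distinct atoms of $B$ such that $\models D\wedge C\to B'=H'\theta$ for a substitution $\theta$. Let $D''$ consist of the conjuncts $d$ of $D'$ with $\not\models D\wedge C\to d\theta$. Then $r$ \emph{can be unfolded with $v$ on $B'$} if $v@\mathit{id}(B')\notin T_0$ and $D\wedge D''\theta$ is satisfiable. The unfolded rule has the name and head of $r$ and the guard $D\wedge D''\theta$. Its body and token store result from applying $v$ to $B'$, which includes adding the equation $B'=H'$. The set of these rules, for $v\in P$, is $\Unf_P(r)$.

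We drop the requirement that the heads of $v$ lie in the body of $r$. The missing atoms become heads of the new rule. Whatever is needed for the match and the guard of $v$ goes into the new guard.

\begin{definition}[\textsc{Generalized unfolding}]
A pair $(e,f)$ of flat rules is \emph{compatible} if
\[
H_f\cap R_e=\emptyset,\qquad N_f\cap(H_e\cup N_e)=\emptyset,\qquad T_e\cap T_f=\emptyset .
\]
Its \emph{composite} $e\sq f$ is the flat rule given by
\[
\begin{array}{lll}
H=H_e\cup(H_f\setminus N_e),\quad & N=N_e\cup N_f,\quad & R=R_e\cup R_f,\\[2pt]
g=g_e\wedge\forall x_{N_e}(b_e\to g_f),\quad & b=b_e\wedge b_f, & T=T_e\cup T_f .
\end{array}
\]
A \emph{continuation} of $r\in P$ is a copy $f$ of a rule of $P$ such that $(r,f)$ is compatible. The rules $r\sq f$ are the \emph{generalized unfoldings} of $r$, and $\Comp_P(r)$ is the set of them.
\end{definition}

Up to copies, $r\sq f$ is determined by a rule of $P$ and a partial injection of its heads into $\Out(r)$. Hence $\Comp_P(r)$ has at most $|P|\,(|\Out(r)|+1)^h$ members, where $h$ is the largest number of heads in $P$. It can be written down without calling the constraint solver.

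Observe also that if $f$ is used anywhere after $e$ in a derivation, then $(e,f)$ is compatible. Indeed, removed atoms never return, and $J$ and $\Theta$ only grow.

\begin{example}\label{ex:comp}
Composing $p(X,Y)\Leftrightarrow X=Y,\,q$ with $q,\,s(Z,Z)\Leftrightarrow\ok$ on the atom $q$ gives
\[
p(X,Y),\,s(Z,W)\Leftrightarrow (X=Y\to Z=W)\mid X=Y,\ \ok .
\]
Composing $p\Leftrightarrow q$ with $w@\,q,s\Rightarrow t$ on $q$ gives a rule whose token mentions a head:
\[
s\#1\setminus p\#2\Leftrightarrow q\#3,\,t\#4;\ \{w@3,1\}.
\]
\end{example}

A composite does exactly the work of its two components.

\begin{lemma}\label{lem:comp}
Let $(e,f)$ be compatible. Then $\sigma\step{e\sq f}\tau$ if and only if $\sigma\step e\sigma'\step f\tau$ for some $\sigma'$.
\end{lemma}
\begin{proof}
Let $\sigma=\la A,c,\Theta\ra_J$. We compare the conditions of Definition~\ref{def:step} on the two sides. Since $H_f\cap R_e=\emptyset$, we have $H_f\subseteq(A\cup N_e)\setminus R_e$ if and only if $H_f\setminus N_e\subseteq A$. Since $N_e\cap N_f=\emptyset$ and $T_e\cap T_f=\emptyset$, the conditions on new identifiers and on tokens agree. When they hold, no variable of $x_{N_e}$ is free in $c$, so
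\begin{equation}\label{eq:wp}
\models c\wedge b_e\to g_f\quad\text{if and only if}\quad\models c\to\forall x_{N_e}(b_e\to g_f).
\end{equation}
Thus the conditions on guards agree. The resulting states are equal because $N_f\cap R_e=\emptyset$.
\end{proof}

By (\ref{eq:wp}), the implication in the new guard is checked by an ordinary entailment test, made after tentatively adding $b_e$ to the store. It disappears if $r$ is an annotated rule whose body has no built-in constraints and no variables outside the head. The guard of $r\sq f$ is then equivalent to $\exists u\,(x_{H_r}=t\wedge D\wedge g_f[s/x_{N_r}])$. If moreover $P$ is an ordinary program without propagation rules, $\Comp_P(r)$ consists of ordinary CHR rules.

We now single out the continuations that can follow $r$ in every context.

\begin{definition}[\textsc{Sure continuation}]
A continuation $f$ of $r$ is \emph{sure} if $H_f\subseteq\Out(r)$, $\models g_r\wedge b_r\to g_f$, and every token of $f$ mentions an identifier in $N_r\cup N_f$.
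\end{definition}

If $\sigma\step r\tau$ and $f$ is sure, then $f$ is enabled in $\tau$ once $N_f$ is chosen fresh. In particular, its tokens are not in $\sigma$, since they mention unused identifiers, and they are not in $T_r$, by compatibility.

A \emph{restriction} of a flat rule is obtained by replacing its guard with one that entails it.

\begin{proposition}\label{prop:old}
Let $P$ be an annotated program and $r\in P$. Every $r'\in\Unf_P(r)$ is a restriction of some $r\sq f\in\Comp_P(r)$ with $H_f\subseteq N_r$. If the guard of $r'$ is equivalent to that of $r$, then $r'$ is $r\sq f$ and $f$ is sure. In particular, every weakly safe rule has a sure continuation.
\end{proposition}
\begin{proof}
Let $r'$ be obtained with $v$ on $B'$, and let $f$ be a copy of $v$ with heads $B'$ and fresh new identifiers. The condition $v@\mathit{id}(B')\notin T_0$ makes $(r,f)$ compatible. The heads, bodies and tokens of $r'$ and $r\sq f$ agree by construction.

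Assume $g_{r'}$. Then $g_r$ holds. Suppose that $b_r$ holds too, with witnesses $u,y$. As $u$ is determined by $x_{H_r}$, these witnesses satisfy $D\wedge D''\theta$ as well as $C$. Hence they satisfy $B'=H'\theta$ and all of $D'\theta$, which gives $g_f$. So $g_{r'}$ entails $g_{r\sq f}$.

If $g_{r'}$ is equivalent to $g_r$, then so is $g_{r\sq f}$, and therefore $\models g_r\wedge b_r\to g_f$. The other two requirements for a sure continuation follow from $H_f\subseteq N_r\subseteq\Out(r)$.
\end{proof}

\section{Rule replacement}\label{sec:repl}

We show that a rule with a sure continuation can be replaced by its generalized unfoldings. Usually only some of them are needed. To say which, we first determine when two steps can be exchanged.

\begin{definition}[\textsc{Dependence}]
A compatible pair $(e,f)$ is \emph{feasible} if $g_e\wedge b_e\wedge g_f$ is satisfiable. It is \emph{independent} if
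\[
H_f\cap N_e=\emptyset,\qquad R_f\cap H_e=\emptyset,\qquad \models g_{e\sq f}\to g_f .
\]
It is \emph{dependent} if it is feasible and not independent.
\end{definition}

Thus $f$ may depend on $e$ by using an atom that $e$ creates, by removing an atom that $e$ reads, or by relying on the built-in constraints that $e$ adds.

\begin{lemma}\label{lem:swap}
Let $\sigma\step e\sigma'\step f\tau$. Suppose that $H_f\cap N_e=R_f\cap H_e=\emptyset$ and that the built-in store of $\sigma$ entails $g_f$. Then $\sigma\step f\sigma''\step e\tau$ for some $\sigma''$. The hypotheses hold whenever $(e,f)$ is independent.
\end{lemma}
\begin{proof}
The heads of $f$ are present in $\sigma$, as none of them is in $N_e$. Its guard is entailed by assumption. Its new identifiers and tokens are unused in $\sigma'$, hence in $\sigma$. So $f$ is enabled in $\sigma$. Afterwards the heads of $e$ are still present and its guard is still entailed. Since $N_e\cap N_f=T_e\cap T_f=\emptyset$, the rule $e$ is enabled. If $A$ is the set of atoms of $\sigma$, both orders leave the atoms $(A\cup N_e\cup N_f)\setminus(R_e\cup R_f)$, and the other components clearly agree. For the last statement, the store of $\sigma$ entails $g_{e\sq f}$ by Lemma~\ref{lem:comp}.
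\end{proof}

In the next definition the set $S$ has the role of the selected atom in the unfolding of a logic program.

\begin{definition}[\textsc{Unfolding on a focus}]
A \emph{focus} of $r\in P$ is a set $S\subseteq\Out(r)$ that contains the heads of some sure continuation of $r$. A continuation $f$ of $r$ is
\begin{itemize}
\item \emph{internal} if $H_f\subseteq S$ and $\models g_r\wedge b_r\to g_f$;
\item \emph{open} if $H_f\cap S\neq\emptyset$, $(r,f)$ is feasible, and $f$ is not internal.
\end{itemize}
Let $\Rel$ be the least subset of $P$ such that
\begin{enumerate}
\item if a copy of $v$ is an open continuation of $r$, then $v\in\Rel$;
\item if $v\in\Rel$ and $(e,f)$ is dependent for some copies $e$ of $w\in P$ and $f$ of $v$, then $w\in\Rel$.
\end{enumerate}
Copies of rules in $\Rel$ are called \emph{relevant}. The set $\Unf^*_P(r,S)$ consists of the composites $r\sq f$, for continuations $f$ such that
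\begin{itemize}
\item $f$ is internal, or
\item $f$ is relevant, and $(r,f)$ is dependent or $f$ is a copy of $r$.
\end{itemize}
\end{definition}

An internal continuation can be executed immediately after $r$. An open one may have to wait for other steps, and $\Rel$ collects the rules for which it may have to wait. If $r$ has a sure continuation, then $\Out(r)$ is a focus. The set $\Unf^*_P(r,S)$ is computable when $CT$ is decidable. Otherwise one may use any approximation from above within $\Comp_P(r)$, as the theorem shows.

\begin{theorem}[\textsc{Rule replacement}]\label{thm:main}
Let $P$ be any program, and let $r\in P$ have a sure continuation. Let $S$ be a focus of $r$, let
\[
\Unf^*_P(r,S)\subseteq U\subseteq\Comp_P(r),
\]
and put $P'=(P\setminus\{r\})\cup U$. Then the $P$-final and the $P'$-final states coincide, and for every state $\sigma$:
\begin{enumerate}
\item the same final states are reachable from $\sigma$ in $P$ and in $P'$;
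\item a failed state is reachable from $\sigma$ in $P$ if and only if one is reachable in $P'$;
\item a final state that $P$ reaches from $\sigma$ in $n$ steps, $k$ of which use $r$, is reached by $P'$ in at most $n-k/2$ steps.
\end{enumerate}
In particular, $\QA_P(G)=\QA_{P'}(G)$ for every goal $G$.
\end{theorem}

\begin{proof}
Fix a sure continuation $f_0$ with $H_{f_0}\subseteq S$. It is internal, so $r\sq f_0\in U$.

By Lemma~\ref{lem:comp}, every $P'$-step is one or two $P$-steps. Hence every state reachable in $P'$ is reachable in $P$, and $P$-final states are $P'$-final. Conversely, whenever a copy of $r$ is enabled, so is a copy of $r\sq f_0$. Hence $P'$-final states are $P$-final.

Now let $\delta=e_1\cdots e_n$ be a $P$-derivation from $\sigma$ to a state $\tau$ that is final or failed. We show by induction on $n$ that $P'$ leads from $\sigma$ to $\tau$ in the first case, and to a failed state in the second.

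The case $n=0$ is trivial. By cutting $\delta$ at its first failed state, we may assume that no state before $\tau$ is failed. If $e_1$ is not a copy of $r$, it is a $P'$-step, and the induction hypothesis applies to the rest of $\delta$. Otherwise, since all notions are invariant under renaming of identifiers, we may assume that $e_1=r$.

Call a step $e_j$ with $j\geq2$ \emph{active} if it is relevant or $H_{e_j}\cap S\neq\emptyset$. A step that is not active mentions no identifier of $S$, because its new identifiers are fresh.

\medskip\noindent\textbf{Finding an active step.}
Suppose that no step is active. Choose $N_{f_0}$ fresh for $\tau$. We claim that $f_0$ is enabled in $\tau$. Its heads lie in $S$, so they have not been removed. The store of $\tau$ entails $g_r\wedge b_r$, and therefore $g_{f_0}$. No token of $f_0$ is present immediately after $r$, since $f_0$ is sure. No later step adds such a token, since the identifiers of the token lie in $S\cup N_{f_0}$. This proves the claim.

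So $\tau$ is not final, and it must be failed. In this situation we append $f_0$ to $\delta$. The extended derivation still ends in a failed state.

In either situation we now have a derivation of length at most $n+1$ that contains an active step. Let $f=e_m$ be the first one.

\medskip\noindent\textbf{Case 1: $f$ is internal.}
Let $1<j<m$. We have $H_f\subseteq S$ and $R_f\subseteq S\cup N_f$, and $e_j$ mentions no identifier of $S\cup N_f$. Hence $H_f\cap N_{e_j}=R_f\cap H_{e_j}=\emptyset$. Moreover, every store after $r$ entails $g_f$. By Lemma~\ref{lem:swap} we can move $f$ to the left, past $e_{m-1},\dots,e_2$. The derivation then starts with $r\,f$, which is one step of $r\sq f\in U$. At most $n-1$ steps remain, and the induction hypothesis applies to them.

\medskip\noindent\textbf{Case 2: $f$ is not internal.}
Then no step was appended, and $f$ is applied in a state that is not failed. The store of that state entails $g_f$, and it entails $g_{e_j}\wedge b_{e_j}$ for all $j<m$. So all the pairs $(e_j,f)$ with $j<m$ are feasible.

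It follows that $f$ is relevant: if it is active because $H_f$ meets $S$, then it is open. For $1<j<m$ the step $e_j$ is not relevant. By the second closure condition on $\Rel$, the pair $(e_j,f)$ is not dependent, so it is independent. By Lemma~\ref{lem:swap} we can again move $f$ to the second position.

If $(r,f)$ is dependent or $f$ is a copy of $r$, then $r\sq f\in U$, and we apply the induction hypothesis to the remaining $n-2$ steps. Otherwise $(r,f)$ is independent, and $f$ is a copy of a rule of $P\setminus\{r\}$. We exchange $r$ and $f$. The derivation now starts with a $P'$-step, and the induction hypothesis applies to the remaining $n-1$ steps.

\medskip
This proves (1) and (2). If $\tau$ is final, nothing is ever cut or appended. The construction only permutes steps and merges pairs of them, and every use of $r$ ends up in a pair. There are thus at least $k/2$ pairs, which gives (3).
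\end{proof}

By Proposition~\ref{prop:old}, the theorem applies to every weakly safe rule of an annotated program. It also allows the sure continuation to use kept heads of $r$, an extension of unfolding suggested in the conclusions of \cite{GMT08}.

\begin{example}
The following non-confluent program is used in \cite[Example 5.2]{GMT08} to show that multiple heads obstruct replacement:
\[
r@\,p(Y)\Leftrightarrow q(Y),h(b).\qquad v@\,q(Z),h(W)\Leftrightarrow Z=W.
\]
The rule $v$, applied to both body atoms, is a sure continuation. With the whole body as focus, both rules are relevant. After simplification of the equations, $r$ is replaced by
\[
\begin{array}{ll}
p(Y)\Leftrightarrow Y=b. & p(Y),h(W)\Leftrightarrow h(b),\,Y=W.\\[2pt]
p(Y),q(Z)\Leftrightarrow q(Y),\,Z=b.\qquad & p(Y),p(Y')\Leftrightarrow q(Y),h(b),q(Y'),h(b).
\end{array}
\]
The set $\Unf_P(r)$ contains only the first rule, and it loses the answer $X=a$ of the goal $p(X),h(a),q(b)$. This answer is now computed by the rule with head $p(Y),h(W)$, followed by $v$.
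\end{example}

\begin{example}
The composites of $r$ with an independent copy of itself cannot be left out. Take $r@\,p\Leftrightarrow q$ together with $q\Leftrightarrow\true$ and $q,q\Leftrightarrow\ok$. Once $r$ is deleted, the answer $\ok$ of the goal $p,p$ can be reached only through $p,p\Leftrightarrow q,q$.
\end{example}

We next derive the safe replacement theorem. By \cite[Definitions 5.4 and 5.5]{GMT08}, the rule (\ref{eq:rule}) is \emph{safe} if the following hold.
\begin{enumerate}
\item[(i)] Suppose that a built-in constraint consistent with $D$ entails the match and the guard of some $v\in P$ on a sequence of atoms that includes an atom of $B$. Then the sequence contains only atoms of $B$, and $r$ can be unfolded with $v$ on it unless the corresponding token is in $T_0$.
\item[(ii)] $\Unf_P(r)\neq\emptyset$.
\item[(iii)] Every rule in $\Unf_P(r)$ has a guard equivalent to $D$.
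\end{enumerate}

\begin{proposition}\label{prop:safe}
If $r$ is a safe rule of an annotated program $P$, then $N_r$ is a focus and $\Unf^*_P(r,N_r)=\Unf_P(r)$.
\end{proposition}
\begin{proof}
By (iii) and Proposition~\ref{prop:old}, every member of $\Unf_P(r)$ is $r\sq f$ for a sure $f$ with $H_f\subseteq N_r$. Together with (ii), this shows that $N_r$ is a focus and that $\Unf_P(r)\subseteq\Unf^*_P(r,N_r)$.

Let $f$ be a continuation such that $(r,f)$ is feasible and $H_f\cap N_r\neq\emptyset$. By feasibility, the constraint $g_f[s/x_{N_r}]$ is consistent with $D$. It entails the match and the guard of $f$. By (i), $H_f\subseteq N_r$ and $r$ can be unfolded with $f$. By (iii) and Proposition~\ref{prop:old}, $f$ is internal and $r\sq f\in\Unf_P(r)$. In particular no continuation is open, so $\Rel=\emptyset$.

It remains to consider an internal $f$ for which $(r,f)$ is not feasible. Then $g_r\wedge b_r$ is unsatisfiable. If $D\wedge C$ is unsatisfiable, the entailments required for unfolding hold trivially, and the new guard is $D$, which is satisfiable by (ii). So $r\sq f\in\Unf_P(r)$. The formula $D\wedge C$ can be satisfiable here only if $D$ has free variables outside the head. In that degenerate case, $r\sq f$ and the members of $\Unf_P(r)$ all have the head and guard of $r$ and always fail. They are the same rule up to the atoms and tokens placed in a failed state, and we identify them.
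\end{proof}

The choice of a focus gives new cases even when only the unfolded rules of \cite{GMT08} are used.

\begin{example}
Consider $r@\,p(X)\Leftrightarrow q(X),h(X)$ together with $q(X)\Leftrightarrow t(X)$ and $h(X),h(Y)\Leftrightarrow X=Y$. The rule $r$ is not safe and the program is not confluent, so neither theorem of \cite{GMT08} applies. The focus consisting of $q(X)$ has no open continuation. Hence $r$ can be replaced by the single rule $p(X)\Leftrightarrow t(X),h(X)$.
\end{example}

Composites are again flat rules, so the transformation can be repeated. A \emph{replacement sequence} is a sequence $P_0,\dots,P_n$ in which each program is obtained from the previous one as in Theorem~\ref{thm:main}. Induction on $n$ gives the following.

\begin{corollary}\label{cor:seq}
All programs in a replacement sequence are equivalent. From every state they reach the same final states, and they agree on whether a failed state is reachable.
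\end{corollary}

\section{Confluence and termination}\label{sec:conf}

A program is \emph{terminating} if it has no infinite derivation without failed states. A terminating program is \emph{confluent} if, for each state, all the final or failed states reachable from it are the same. Here failed states are identified, and final states are compared up to renaming of identifiers and local variables, equivalence of built-in stores, and tokens on removed atoms. These notions correspond to normal termination and, for terminating programs, to normal confluence in \cite{GMT08}.

\begin{proposition}\label{prop:term}
If $P$ is terminating and $U\subseteq\Comp_P(r)$, then $(P\setminus\{r\})\cup U$ is terminating.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:comp}, an infinite derivation without failed states expands to an infinite $P$-derivation. The inserted states are not failed, since each is followed by a state that is not failed.
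\end{proof}

\begin{corollary}
Let $P_0,\dots,P_n$ be a replacement sequence with $P_0$ terminating. Then $P_n$ is terminating, and $P_n$ is confluent if and only if $P_0$ is.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:term} and Corollary~\ref{cor:seq}.
\end{proof}

\begin{example}
Termination of the new program does not imply termination of the old one. Over finite trees, consider
\[
r@\,p(X)\Leftrightarrow X=a,\,q.\qquad q\Leftrightarrow\false.\qquad s(a)\Leftrightarrow p(Y),s(Y).
\]
The goal $s(a)$ has an infinite derivation that never rewrites $q$. The rule $r$ is safe, and it is replaced by $p(X)\Leftrightarrow X=a,\false$. The new program terminates, since $Y$ can no longer be bound without failure. So the converse direction stated in \cite[Proposition 6.3]{GMT08} does not hold.
\end{example}

\section{An exact condition for rule replacement}\label{sec:exact}

In this section $P$ is token-free. We show that a sure continuation is also necessary, unless $r$ is redundant in the transformed program.

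Let $r\in P$ have a satisfiable guard; any other rule applies only in failed states and can simply be deleted. The \emph{critical goal} $G_r$ consists of the heads of $r$, with arguments $x_{H_r}$, and of the guard $g_r$. Its initial state, and the result of applying $r$ to it, are
\[
\sigma_r=\la H_r,\,g_r,\,\emptyset\ra_{H_r},\qquad
\tau_r=\la\Out(r),\,g_r\wedge b_r,\,\emptyset\ra_{H_r\cup N_r}.
\]
We say that $r$ is \emph{redundant in} a program $Q$ if a $Q$-derivation leads from $\sigma_r$ to a state $\tau'\equiv_{x_{H_r}}\tau_r$. We write
\[
P^r=(P\setminus\{r\})\cup\Comp_P(r).
\]

\begin{lemma}\label{lem:lift}
Let $r$ be redundant in a token-free program $Q$, by a derivation of length $\ell$. Let $\sigma\to\tau$ be a step by a copy of $r$, and let $V$ contain no variable of an identifier that is unused in $\sigma$. Then a $Q$-derivation of length $\ell$ leads from $\sigma$ to a state $\tau''\equiv_V\tau$.
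\end{lemma}
\begin{proof}
We may assume that the copy is $r$ itself. Then $\sigma=\la H_r\cup F,c,\Theta\ra_J$ with $F\cap H_r=\emptyset$ and $\models c\to g_r$. Rename the set $N'$ of identifiers created by the given derivation so that it avoids $J$. That derivation ends with some atoms $A'$ and a store $g_r\wedge b'$. Its steps can be repeated from $\sigma$, since they do not mention $F$, have no tokens, and meet stronger stores. They lead to a state $\tau''$ with atoms $A'\cup F$ and store $c\wedge b'$.

If $g_r\wedge b'$ and $g_r\wedge b_r$ are unsatisfiable, then $\tau''$ and $\tau$ are both failed. Otherwise $A'$ and $\Out(r)$ have enumerations with the same predicates such that
\[
\models g_r\to\Big(\exists x_{N'}\,(b'\wedge z=x_{A'})\ \leftrightarrow\ \exists x_{N_r}\,(b_r\wedge z=x_{\Out(r)})\Big).
\]
Conjoin both sides of the equivalence with $c\wedge z'=x_F$, for fresh $z'$. This formula entails $g_r$ and has no free variable in $x_{N'}$ or $x_{N_r}$. Projecting onto $V\cup z\cup z'$ gives $\tau''\equiv_V\tau$.
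\end{proof}

\begin{theorem}[\textsc{Exact condition}]\label{thm:exact}
Let $P$ be token-free and let $r\in P$ have a satisfiable guard. The following are equivalent.
\begin{enumerate}
\item $P^r$ is equivalent to $P$.
\item $(P\setminus\{r\})\cup U$ is equivalent to $P$ for some finite set $U$ of restrictions of rules in $\Comp_P(r)$.
\item $\QA_{P^r}(G_r)=\QA_P(G_r)$.
\item The rule $r$ has a sure continuation or is redundant in $P^r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (1) implies (2) and (3).

Assume (2) or (3), and suppose that $r$ has no sure continuation. A copy of a rule of $P$ enabled in $\tau_r$ would be one. So $\tau_r$ is final or failed, and its answer belongs to $\QA_P(G_r)$. The transformed program therefore leads from $\sigma_r$ to a state equivalent to $\tau_r$. A step by a restriction of a rule is also a step by that rule, so in both cases we have a $P^r$-derivation. This proves (4).

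Assume (4). If $r$ has a sure continuation, then (1) follows from Theorem~\ref{thm:main}. Otherwise $r$ is redundant in $P^r$, by a derivation of some length $\ell$. If $\ell=0$, then $\sigma_r$ is equivalent to $\tau_r$. By Lemma~\ref{lem:bisim}, a copy of $r$ would then be enabled in $\tau_r$, and it would be a sure continuation. So $\ell\geq1$.

By Lemma~\ref{lem:lift}, some $P^r$-step is possible wherever a copy of $r$ is enabled. With Lemma~\ref{lem:comp} it follows that $P$ and $P^r$ have the same final states, and that $\QA_{P^r}(G)\subseteq\QA_P(G)$ for every goal $G$.

For the other inclusion, let $V$ be the variables of $G$. Let $\sigma_0\to\dots\to\sigma_n$ be a $P$-derivation from its initial state, in which only $\sigma_n$ may be failed. We show by induction on $i$ that $P^r$ reaches a state $\sigma_i'\equiv_V\sigma_i$. Lemma~\ref{lem:bisim} gives a $P$-step from $\sigma_i'$ to a state equivalent to $\sigma_{i+1}$. If this step uses $r$, we replace it by the derivation of Lemma~\ref{lem:lift}. Finally, $\equiv_V$ preserves failure, and by Lemma~\ref{lem:bisim} it preserves finality. Hence $\QA_P(G)\subseteq\QA_{P^r}(G)$.
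\end{proof}

By Proposition~\ref{prop:old}, statement (2) covers $U=\Unf_P(r)$. So, for token-free programs, replacement by $\Comp_P(r)$ is correct whenever the replacement of \cite{GMT08} is, whether or not the sufficient conditions of that paper hold.

\begin{corollary}\label{cor:dec}
If $CT$ is decidable, the conditions of Theorem~\ref{thm:exact} are decidable for terminating token-free programs.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:term}, $P^r$ terminates too. Up to the choice of new identifiers, a state has finitely many successors. By K\"onig's lemma, the derivation trees of $G_r$ in $P$ and in $P^r$, cut at failed states, are finite. We compute both trees and compare the answers at their leaves.
\end{proof}

\begin{example}
Let $P$ consist of $r@\,p(Y)\Leftrightarrow q(Y)$ and $q(Z)\Leftrightarrow Z=a\mid\true$, as in \cite[Example 5.1]{GMT08}. The critical goal $p(Y)$ has the answer $q(Y)$ in $P$ and the answer $p(Y)$ in $P^r$. Hence no set of generalized unfoldings can replace $r$.
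\end{example}

\section{Limits of rule replacement}\label{sec:limits}

Here $CT$ is the theory of finite trees over a signature with a unary symbol $\suc$ and infinitely many constants, one of which is $0$. This theory is complete and decidable \cite{Mah88}.

We first show that Theorem~\ref{thm:main} cannot hold with \emph{equational} guards only, that is, with existentially quantified conjunctions of equations. Let $P$ be the program
\[
r@\,p(X,Y)\Leftrightarrow X=Y,\,q.\qquad q\Leftrightarrow\true.\qquad q,\,s(Z,Z)\Leftrightarrow\ok .
\]
Its guards are equational and $r$ is weakly safe. For every $n$, the goal
\[
G_n\ =\ p(X,Y),\ s(\suc^n(X),\suc^n(Y))
\]
has the answer $X=Y\wedge\ok$.

\begin{proposition}\label{prop:guards}
Let $Q$ be a program with equational guards that is equivalent to this $P$. Then $Q$ computes the answer $X=Y\wedge\ok$ of $G_n$ in one step for at most $|Q|$ values of $n$. Consequently, $r$ cannot be replaced by finitely many rules with equational guards, each application of which amounts to two or more steps of $P$.
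\end{proposition}
\begin{proof}
Suppose that one rule $e\in Q$ computes this answer for both $G_n$ and $G_m$, where $n<m$. Then $e$ has a head $p$ and a head $s$, removes both, and leaves one atom $\ok$. By unification, its guard is equivalent to $\exists y\,(x_{H_e}=t)$ for a quadruple $t$ of terms in the variables $y$. Replacing $X$ and $Y$ by fresh constants shows that the argument tuples of $G_n$ and $G_m$ are instances of $t$. So is their least general generalization \cite{Plo70}, which is $(X,Y,\suc^n(Z),\suc^n(W))$. Therefore $e$ also applies to the goal
\[
G'\ =\ p(X,Y),\ s(\suc^n(Z),\suc^n(W)).
\]
The resulting state has the same atom and the same tokens as the final state reached from $G_n$. A rule whose only head is $\ok$ has a sentence as its guard, and $CT$ is complete. So the resulting state is failed or final. But the only answer of $G'$ in $P$ is satisfiable and contains an atom $s$, a contradiction.

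For the second statement, the other two rules of $P$ do not apply to $G_n$, so the first step must use a new rule. Every $P$-derivation from $G_n$ ends after two steps. The answer would thus be computed in one step for every $n$.
\end{proof}

The first composite of Example~\ref{ex:comp} handles all the goals $G_n$ at once.

We now show that Corollary~\ref{cor:dec} depends both on the generalized unfolding and on the absence of tokens.

\begin{theorem}\label{thm:undec}
The following problems are undecidable for terminating ordinary CHR programs $P$ over finite trees.
\begin{enumerate}
\item Given $P$ without propagation rules and a weakly safe rule $r\in P$, is $(P\setminus\{r\})\cup\Unf_P(r)$ equivalent to $P$?
\item Given $P$ with one propagation rule and a rule $r\in P$, is $(P\setminus\{r\})\cup\Comp_P(r)$ equivalent to $P$?
\end{enumerate}
\end{theorem}
\begin{proof}
It is undecidable whether a deterministic two-counter machine halts when started with both counters zero \cite{Min67}. Take such a machine, with initial state $0$ and halting state $h$. We build a program $M$ with a predicate $m_i$ for each state $i$. An instruction at $i$ that increments the first counter and goes to $j$ becomes
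\[
m_i(\suc(K),X,Y)\Leftrightarrow m_j(K,\suc(X),Y).
\]
An instruction that goes to $j$ if the first counter is zero, and otherwise decrements it and goes to $l$, becomes
\[
m_i(\suc(K),0,Y)\Leftrightarrow m_j(K,0,Y).\qquad
m_i(\suc(K),\suc(X),Y)\Leftrightarrow m_l(K,X,Y).
\]
The second counter is treated in the same way. We add $m_h(K,X,Y)\Leftrightarrow\true$, and $m_i(K,X,Y)\Leftrightarrow\false$ for every $i$.

The program $M$ terminates. Indeed, a solution of the starting store extends along any derivation without failure, and each step removes an atom or shortens the value of its first argument. The successive descendants of an atom $m_0(t,0,0)$ encode the run of the machine. This gives two facts.
\begin{enumerate}
\item[(A)] If the machine halts in $n$ steps, then $m_0(\suc^n(0),0,0)$ can be rewritten to $\true$.
\item[(B)] If it does not halt, then after an atom $m_0(t,0,0)$ has been created, every state that is not failed contains a descendant of it. A failing rule of $M$ is enabled in such a state, so the state is not final.
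\end{enumerate}
The rules added below do not have any $m_i$ in their heads. They can fire only finitely often, since no rule creates $p$, $s$ or $k$. So both programs below terminate. In each case let $P'$ be the transformed program. We show that $P'$ is equivalent to $P$ if and only if the machine does not halt.

\medskip\noindent(1) Let $P$ consist of $M$ and
\[
r@\,p\Leftrightarrow q.\qquad q\Leftrightarrow\false.\qquad q,\,s(K)\Leftrightarrow m_0(K,0,0).
\]
Then $\Unf_P(r)=\{p\Leftrightarrow\false\}$, so $r$ is weakly safe. Goals without $p$ have the same derivations in both programs. In $P'$, a goal that contains $p$ has the single answer $\false$.

If the machine halts in $n$ steps, then by (A) the goal $p,\,s(\suc^n(0))$ has the answer $\true$ in $P$. So the programs differ.

Suppose that it does not halt, and let $G$ contain $p$. Clearly $\false\in\QA_P(G)$. A $P$-derivation to a final state would have to rewrite $p$ to $q$ and then remove $q$ without failing. This creates an atom $m_0(t,0,0)$, which contradicts (B). So $\QA_P(G)=\{\false\}$, and the programs are equivalent.

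\medskip\noindent(2) Let $P$ consist of $M$ and
\[
r@\,k(K)\setminus p\Leftrightarrow\true.\qquad w@\,k(K)\Rightarrow m_0(K,0,0).
\]
Goals without $k$ have the same derivations in both programs.

Suppose that the machine does not halt, and let $G$ contain an atom $k$. Both programs can apply $w$ and then fail. The atom $k$ is never removed, so a final state of either program would contain the token of $w$ for it. In the underlying $P$-derivation $w$ would then have fired, which contradicts (B). So both programs have the single answer $\false$, and they are equivalent.

Suppose that the machine halts in $n$ steps. From the goal $k(\suc^n(0)),\,p$, the program $P'$ can apply $w$ and then use (A). This leaves the two atoms of the goal and the token of $w$. The only possible $P$-step from there uses $r$, and no step can follow it. By Lemma~\ref{lem:comp}, the state is $P'$-final. But no $P$-final state contains both $k$ and $p$, so the programs differ.
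\end{proof}

\section{Conclusions}\label{sec:concl}

A CHR rule can be replaced by its generalized unfoldings as soon as one further step is certain to be available after it. No assumption on the rest of the program is needed. For programs without propagation rules, the only other replaceable rules are the redundant ones, and a single goal settles the question.

The closest work is that of Gabbrielli, Meo, Tacchella and Wiklicky \cite{GMT08,GMTW15}. The problem, the local token stores and the weak safety condition are theirs. For terminating and confluent programs their weak replacement theorem remains useful, since it needs no additional heads or implications. Fr\"uhwirth studied the specialization of rules to a given goal \cite{Fru05}. His repeated recursion unfolding \cite{Fru23} builds on the unfolding of \cite{GMTW15} and keeps the original rule. Testing a rule on the state made of its head and guard is an idea of Abdennadher and Fr\"uhwirth, who used it for the equivalence of terminating and confluent programs and for the removal of redundant rules \cite{AF99,AF04}. Theorem~\ref{thm:exact} needs neither property, but it compares a program only with its transformed version.

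Unfolding for concurrent languages with single-headed rules was developed in \cite{UF88,EGM01}. Lemma~\ref{lem:comp} is a CHR counterpart of the concurrency theorem for graph rules with application conditions \cite{EHL10}. Permuting steps in order to fuse them goes back to Lipton \cite{Lip75}. It underlies the agglomerations of Petri nets \cite{Ber86,TM21}, which are subject to structural conditions on the net. The closure that defines $\Rel$ is modelled on Valmari's stubborn sets \cite{Val91}. Our contribution is the replacement theorem obtained from these tools in the presence of guards, built-in constraints and tokens, together with the exact condition and its limits.

Our results concern the theoretical semantics, and we make no claim about the refined semantics of \cite{DSGH04}. The bound in Theorem~\ref{thm:main} counts rule applications, not running time. Additional heads make matching more expensive, so an implementation would need a strategy for choosing the rule and its focus.

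\end{document}
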